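\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}
\DeclareMathOperator{\se}{se}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Support Constraints in Probabilistic Estimation with Streaming Data, with an Application in Predictive Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projected Wasserstein gradient flows and constrained Bayes filters summarize streaming linear measurements by a belief supported on a known convex set $\Theta\subset\R^d$. We ask how well any such belief can certify safety. Under Gaussian noise, a belief that ignores $\Theta$ bounds each fixed linear function of the parameter to within a few standard errors. We show that for every closed convex $\Theta$ with interior points and no lines, there is a process matrix for which all methods that respect $\Theta$ are off by order $\sqrt d$ standard errors in the worst case. This order is sharp. For bounded $\Theta$, the bound holds for every process matrix, up to logarithms of the dimension and the aspect ratio, during part of any stream that starts out noisy enough. For noise with a density and finite variance, we then find the asymptotic minimax probability that a chance constraint at level $\alpha$ certifies a convex set that misses the true parameter. It equals $(1-(\lceil1/\alpha\rceil-1)/(\Delta+1))_+$ for a polyhedron with largest vertex degree $\Delta$, and one for a convex body that is not a polytope. A streaming scheme with at most $\Delta+1$ particles attains the polyhedral value, and we apply it to predictive maintenance.
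\end{abstract}

\section{Introduction}\label{sec:introduction}

In safety-critical estimation, a probability measure over the unknown parameter is useful only if decisions based on it can be trusted. One would like such a belief to (i) be computable from streaming data, (ii) live on the set $\Theta$ of physically possible parameters, and (iii) yield bounds that are rarely wrong and not needlessly cautious. The last point is a main reason to prefer beliefs to confidence sets. Under Gaussian noise, a confidence ellipsoid in $\R^d$ bounds a linear function of the parameter with a slack of about $\sqrt d$ standard errors \citep{scheffe}. The Gaussian belief around the least-squares estimate needs only a few, whatever the dimension.

Several methods deliver (i) and (ii). A Bayes filter can start from a prior on $\Theta$, or an unconstrained posterior can be projected onto $\Theta$ \citep{astfalck,everink}. Our starting point is the stochastic projected Wasserstein gradient flow of \citet{lanzetti}. They prove that its belief approaches a ball around the optimum, and they propose to pass the belief to chance constraints or to distributionally robust optimization. The safety of the resulting decisions is supported there by a simulation. This leaves open whether their method, or any other, can deliver (iii) together with (ii).

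Earlier negative results do not settle this. The false confidence theorem \citep{balch,martin}, like the example of \citet{stein}, relies on nonconvex hypotheses, and the unconstrained Gaussian belief is reliable on all convex ones. Failures near a boundary are known for particular procedures, such as the bootstrap \citep{andrews} and Bayes posteriors \citep{fraser}. Estimators with values in the parameter set are known to be biased in various models \citep{hoeffding,schwemmer}. Closest in spirit are \citet{bickel}, who ask when a single estimator can be plugged into many functionals, and \citet{abowd}, who show that differentially private nonnegative tables must trade the accuracy of cells against that of their sum. We are not aware of sharp bounds that cover all methods and general convex constraints.

Our contributions are threefold. First, under Gaussian noise, we show that respecting the constraint costs order $\sqrt d$ standard errors in the worst case over process matrices, for every closed convex $\Theta$ with interior points and no lines. In this worst case, the advantage of beliefs over confidence sets is lost. The bound covers quantiles, risk measures, and distributionally robust versions of them. We also give versions for a fixed process matrix. Second, when $\Theta$ is a polyhedron, a bounded set, or a cone, we compute the asymptotic minimax probability that a chance constraint certifies a false convex statement. It depends on $\Theta$ only through the largest number of edges at a vertex. Third, for polyhedra, we give a streaming particle scheme that attains this value. Three particles suffice to guarantee the maintenance time in the example of \citet{lanzetti}.

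\section{Background}\label{sec:background}

This section fixes the notation and the model and states the results from convex geometry that we use. Standard facts on convex sets can be found in \citet{rockafellar}. All proofs are in the appendix.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $B(x,r)$ for a closed ball, and $P_F$ for the orthogonal projection onto a subspace $F$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. We use $\delta_x$ for a Dirac measure, $W_2$ for the Wasserstein distance, and $t_+=\max\{t,0\}$.

\subsubsection*{Convex geometry}
A convex body is a compact convex set with nonempty interior. The support function of a set $K$ is $h_K(v)=\sup_{x\in K}v^\top x$. For a convex body $K\subset\R^d$ with $0$ in its interior, let $\|\cdot\|_K$ be its gauge and put
\[
\ell(K)=\E\|G\|_K,\qquad w(K)=\E\,h_K(G),\qquad G\sim\Nor(0,I).
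\]
Let $\Lambda(K)$ be the infimum of $\ell(L)w(L)/d$ over all invertible affine images $L$ of $K$ with $0$ in their interior. The Cauchy--Schwarz inequality and John's theorem give $1/2\le\Lambda(K)\le d$. We use two deeper results.
\begin{enumerate}[label=(G\arabic*)]
\item \emph{Quotient of subspace theorem} (\citealp{vmilman}; \citealp{milmanpajor} without symmetry). There is a universal $D$ with the following property. If $L\subset\R^p$ is a convex body with centroid $0$, then there are subspaces $F\subset E$ with $\dim F\ge cp$, a centered ellipsoid $\mathcal E\subset F$, and $z\in F$ such that $\mathcal E\subset P_F(L\cap E)-z\subset D\mathcal E$.
\item \emph{$MM^*$ estimate.} Centrally symmetric convex bodies satisfy $\Lambda(K)\le C\log(2d)$ \citep{figiel,pisier}. All convex bodies satisfy $\Lambda(K)\le C\log^{C}(2d+1)$ \citep{emilman,bizeul}.
\end{enumerate}
The second result serves only to interpret a bound that we prove in terms of $\Lambda$.

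\subsubsection*{Streaming data}
We observe $y_k=W\theta+w_k$ for $k=1,2,\dots$, where the process matrix $W\in\R^{d\times d}$ is known and invertible and $\theta\in\Theta$ is unknown. The noise vectors are independent and identically distributed, with zero mean and $\E|w_k|^2\le d\sigma^2$. The law of the data is $\Prob_\theta$. Throughout, we impose the following.

\begin{assumption}[Constraint]\label{ass:theta}
The set $\Theta\subset\R^d$ is closed and convex, has nonempty interior, and contains no line.
\end{assumption}

Every closed convex set is, within its affine hull, the product of such a set and a subspace. Thus $d$ plays the role of the number of constrained coordinates.

The least-squares estimate and its projection onto $\Theta$ are computed online by
\begin{equation}\label{eq:recursion}
\hat\theta_n=\hat\theta_{n-1}-\tfrac1n(\hat\theta_{n-1}-W^{-1}y_n),
\qquad
\bar\theta_n=\argmin_{x\in\Theta}|W(x-\hat\theta_n)|.
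\end{equation}
Since projections are nonexpansive,
\begin{equation}\label{eq:mse}
\E_\theta|W(\bar\theta_n-\theta)|^2\le\E\Big|\frac1n\sum_{k=1}^nw_k\Big|^2\le\frac{d\sigma^2}{n}.
\end{equation}
We put $\Sigma=\sigma^2(W^\top W)^{-1}/n$ and call $\se(a)=(a^\top\Sigma a)^{1/2}$ the standard error in direction $a$.

\subsubsection*{Beliefs}
A belief $\mu_n$ is a probability measure on $\R^d$ that depends measurably on $y_1,\dots,y_n$ and on an independent random seed. It \emph{certifies} a Borel set $S$ at level $\alpha\in(0,1)$ if the chance constraint $\mu_n(S)\ge1-\alpha$ holds. The certification is \emph{false} if $\theta\notin S$.

Our benchmark is $\mu_n^{\rm LS}=\Nor(\hat\theta_n,\Sigma)$, which ignores $\Theta$. A convex set that misses $\theta$ lies in a closed half-space with $\theta$ on its boundary. If $w_k\sim\Nor(0,\sigma^2I)$, the mass that $\mu_n^{\rm LS}$ gives to this half-space is uniform on $[0,1]$. Hence $\mu_n^{\rm LS}$ falsely certifies any given convex set with probability at most $\alpha$.

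\section{The Price of a Support Constraint}\label{sec:price}

We first study how accurately a constrained method can bound a linear function $a^\top\theta$. In this section the noise is Gaussian, so the lower bounds also apply to any larger class of noise laws.

\begin{assumption}[Gaussian noise]\label{ass:gauss}
The noise has law $\Nor(0,\sigma^2I)$.
\end{assumption}

\subsection{Certificates that Respect the Constraint}
A \emph{certificate} is a function $q:\R^d\to\R$ computed from $y_1,\dots,y_n$ and an independent seed, jointly measurable in all its arguments. We read $q(a)$ as the reported bound on $a^\top\theta$. The certificate \emph{respects} $\Theta$ if, for all data and seeds,
\begin{equation}\label{eq:respect}
q(a+v)\le q(a)+h_\Theta(v)\qquad\text{for all }a,v\in\R^d .
\end{equation}
This only asks that the reported bounds agree with the inequality $(a+v)^\top x\le a^\top x+h_\Theta(v)$, which is known to hold on $\Theta$.

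Every monotone functional that commutes with adding constants preserves that inequality. The following certificates therefore respect $\Theta$ whenever they are finite:
\begin{itemize}
\item any quantile, the mean, or the conditional value at risk of $a^\top x$ under a belief supported on $\Theta$;
\item the worst case of one of these over a data-dependent family of measures on $\Theta$, such as a Wasserstein ball;
\item the maximum of $a^\top x$ over a nonempty confidence set inside $\Theta$.
\end{itemize}
In particular, if $q(a)$ is the $(1-\alpha)$-quantile, then the belief certifies $\{x:a^\top x\le t\}$ exactly when $q(a)\le t$.

We call $q$ \emph{$\kappa$-accurate} if
\begin{equation}\label{eq:accurate}
\Prob_\theta\big(|q(a)-a^\top\theta|>\kappa\se(a)\big)\le\tfrac13
\qquad\text{for all }\theta\in\Theta,\ a\in\R^d .
\end{equation}
The \emph{price} $\kappa_n(\Theta,W)$ is the infimum of all $\kappa\ge1$ for which a $\kappa$-accurate certificate that respects $\Theta$ exists. Condition \eqref{eq:accurate} concerns one direction at a time and asks for no simultaneous guarantee. Without \eqref{eq:respect}, the choice $q(a)=a^\top\hat\theta_n$ is $1$-accurate in every dimension.

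\subsection{Accuracy Analysis}
Our main result determines the worst-case price of every constraint, up to a universal factor.

\begin{theorem}[Price of a support constraint]\label{thm:price}
Let Assumptions~\ref{ass:theta} and~\ref{ass:gauss} hold. Then $\kappa_n(\Theta,W)\le\sqrt{3d}$, by the streaming certificate $q(a)=a^\top\bar\theta_n$. Conversely:
\begin{enumerate}[label=\arabic*)]
\item For every $\Theta$, $\sigma$, and $n$, there is an invertible $W$ such that
\[
\kappa_n(\Theta,W)\ge c\sqrt d .
\]
If $\Theta$ is a cone, the same $W$ works for all $n$.
\item Let $\Theta$ be bounded and $W$ arbitrary. Let $R$ and $r$ be the circumradius and inradius of $W\Theta$, and suppose that $\sigma\ge R$. Then there is $n_*\ge1$ such that, for all $n\in[n_*,4n_*]$,
\begin{equation}\label{eq:everyW}
\kappa_n(\Theta,W)\ge\frac{c\sqrt d}{\Lambda(\Theta)\log^{3/2}(2dR/r)} .
\end{equation}
\item If, after a rigid motion, $[0,2\sigma/\sqrt n]^d\subset W\Theta\subset\R^d_{\ge0}$, then $\kappa_n(\Theta,W)\ge\sqrt d/16-1/2$.
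\item If $W\Theta$ is the second-order cone, or the cone of positive semidefinite matrices with the Frobenius norm, then $\kappa_n(\Theta,W)\ge c\sqrt d$ for all $n$.
\end{enumerate}
\end{theorem}

Item 1) says that $\sup_W\kappa_n(\Theta,W)$ has order $\sqrt d$ whatever the shape of $\Theta$. The matrix built in its proof may be badly conditioned, but item 2) shows that this is not the cause. By (G2), the bound \eqref{eq:everyW} is $\sqrt d$ up to logarithms of $d$ and $R/r$. Items 3) and 4) show that for common constraints the price persists as data accumulate.

To see the consequence for safety, let $1\le\kappa<\kappa_n(\Theta,W)$. Suppose that $q$ respects $\Theta$ and that $\Prob_\theta(q(a)<a^\top\theta)\le1/6$ for all $\theta$ and $a$. Since $q$ is not $\kappa$-accurate, there are $\theta$ and $a$ for which $q(a)$ exceeds the truth by $\kappa$ standard errors with probability above $1/6$. When the price has order $\sqrt d$, this is the slack of a confidence ellipsoid. No choice of prior, step size, regularizer, or number of particles avoids it.

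The proof modifies Le Cam's method of two priors (see \citealp{tsybakov}). We use the same prior twice and randomize the direction. One direction is correlated with the true parameter and the other is not, so the correct answers are far apart. Given the data, however, the two directions can be coupled so that their difference is small as measured by $h_\Theta$. Then \eqref{eq:respect} prevents the certificate from answering both correctly.

\begin{remark}
Item 2) cannot hold for all large $n$. Let $W=I$, $\Theta=B(0,R)$, $s=\sigma/\sqrt n$, and $\hat\theta_n=\theta+sZ$. Then $|\bar\theta_n-\hat\theta_n|\le s|\theta^\top Z|/R+s^2|Z|^2/(2R)$, so the price is at most $C(1+ds/R)$.
\end{remark}

\section{Chance Constraints with Streaming Data}\label{sec:chance}

We next allow a belief to be as cautious as it likes and ask only whether its chance constraints can be trusted. Define
\[
p_n(\alpha)=\inf_{\mu_n}\ \sup_{\theta\in\Theta}\ \sup_{S\not\ni\theta}\ \Prob_\theta\big(\mu_n(S)\ge1-\alpha\big),
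\]
where $\mu_n$ ranges over beliefs supported on $\Theta$ and $S$ over convex Borel sets. We replace Assumption~\ref{ass:gauss} by a weaker one.

\begin{assumption}[Density]\label{ass:density}
The noise has a Lebesgue density.
\end{assumption}

If $\Theta$ is a polyhedron, let $\Delta$ be the largest number of edges, bounded or not, that meet at a vertex. Otherwise, let $\Delta=\infty$. Let $N_\alpha=\lceil1/\alpha\rceil-1$ be the largest integer strictly below $1/\alpha$, and put
\[
p^*(\alpha)=\Big(1-\frac{N_\alpha}{\Delta+1}\Big)_+ .
\]

\begin{theorem}[False certification]\label{thm:false}
Let Assumptions~\ref{ass:theta} and~\ref{ass:density} hold, and let $\Theta$ be a polyhedron, a bounded set, or a cone. Then, for every $\alpha\in(0,1)$,
\[
p_n(\alpha)\ge p^*(\alpha)\quad\text{for all }n,
\qquad\text{and}\qquad
\lim_{n\to\infty}p_n(\alpha)=p^*(\alpha).
\]
If $1/\alpha$ is not an integer, the same holds when $S$ is restricted to closed half-spaces. In particular:
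\begin{enumerate}[label=\arabic*)]
\item $p_n(\alpha)\to0$ if and only if $\Theta$ is a polyhedron and $\alpha<1/(\Delta+1)$;
\item if $\Theta$ is not a polyhedron, then $p_n(\alpha)=1$ for all $n$ and $\alpha$.
\end{enumerate}
\end{theorem}

For orthants, boxes, and simplices, $\Delta=d$. For a disc, every belief is fooled with probability arbitrarily close to one, at every level.

The matching scheme rests on a geometric lemma.

\begin{lemma}[Enclosing particles]\label{lem:hull}
Let $\Theta$ be a polyhedron satisfying Assumption~\ref{ass:theta}. There are $C_\Theta,r_\Theta>0$ such that, for all $x\in\Theta$ and $0<r\le r_\Theta$, one can choose, measurably in $x$, points $z_0,\dots,z_\Delta\in\Theta\cap B(x,C_\Theta r)$ with
\[
\Theta\cap B(x,r)\subset\conv\{z_0,\dots,z_\Delta\}.
\]
\end{lemma}

Fix a tolerance $\beta\in(0,1)$ and let $r_n=\sigma\|W^{-1}\|\sqrt{d/(n\beta)}$. At time $n$, we update \eqref{eq:recursion} and apply Lemma~\ref{lem:hull} with $x=\bar\theta_n$ and $r=r_n$. We then draw a uniformly random set $J\subset\{0,\dots,\Delta\}$ of size $\min\{N_\alpha,\Delta+1\}$ and report
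\begin{equation}\label{eq:scheme}
\mu_n=\frac1{|J|}\sum_{j\in J}\delta_{z_j}.
\end{equation}
Only $n$ and $\hat\theta_n$ are stored between measurements.

\begin{proposition}[Streaming scheme]\label{prop:scheme}
Let $\Theta$ be a polyhedron satisfying Assumption~\ref{ass:theta}, and let $r_n\le r_\Theta$. For every $\theta\in\Theta$, the belief \eqref{eq:scheme} has the following properties:
\begin{enumerate}[label=\arabic*)]
\item $\E_\theta W_2(\mu_n,\delta_\theta)^2\le(1+C_\Theta)^2r_n^2$;
\item each convex Borel set that misses $\theta$ is certified with probability at most $p^*(\alpha)+\beta$;
\item if $\alpha<1/(\Delta+1)$, then with probability at least $1-\beta$, every certified convex set contains $\theta$.
\end{enumerate}
\end{proposition}

For fixed $\beta$, the belief thus contracts at the usual rate $n^{-1/2}$. The proposition uses the noise only through \eqref{eq:mse}. The constant $C_\Theta$ can be large, and we have not optimized it.

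One might try to avoid both theorems by letting the belief leave $\Theta$ while still using $\Theta$ to sharpen it. If the belief must be reliable at all levels, this gains nothing on half-spaces that cut through $\Theta$. The argument is an application of the classical theory of similar tests \citep{lehmann}.

\begin{proposition}[Unconstrained beliefs]\label{prop:rigid}
Let Assumptions~\ref{ass:theta} and~\ref{ass:gauss} hold. Let $\mu_n$ be a belief on $\R^d$ such that $\Prob_\theta(\mu_n(S)\ge1-\alpha)\le\alpha$ for all $\alpha\in(0,1)$, all $\theta\in\Theta$, and all open half-spaces $S\not\ni\theta$. Then, for every open half-space $S$ whose boundary meets the interior of $\Theta$, every $\theta\in S$, and every $\alpha$,
\[
\Prob_\theta\big(\mu_n(S)\ge1-\alpha\big)\le\Prob_\theta\big(\mu_n^{\rm LS}(S)\ge1-\alpha\big).
\]
\end{proposition}

\section{Predictive Maintenance}\label{sec:example}

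\subsection{The Damping Ratio}
In the example of \citet{lanzetti}, the unknown decay rates are $\theta\in\Theta=\R^2_{\ge0}$. The system is safe at time $t\ge0$ if
\[
a_0-\theta_1t\ge2\zeta_{\min}\sqrt{b_0+\theta_2t},
\]
where $a_0,b_0,\zeta_{\min}>0$ are known and the inequality holds at $t=0$. Let $t^\star$ be the supremum of the safe times.

Here $\Delta=2$, so false certifications can be made arbitrarily rare exactly when $\alpha<1/3$. For every $n$, the three particles
\[
z_0=\big(\bar\theta_n-(r_n,r_n)\big)_+,\qquad z_1=z_0+(4r_n,0),\qquad z_2=z_0+(0,4r_n)
\]
lie in $\Theta$ and enclose $\Theta\cap B(\bar\theta_n,r_n)$. The safe set is not convex. However, $2\sqrt u=\min_{\gamma>0}(\gamma+u/\gamma)$, so within $\Theta$ it is the union over $\gamma>0$ of the half-planes
\[
S_{t,\gamma}=\big\{x:\ x_1t+\zeta_{\min}\big(\gamma+(b_0+x_2t)/\gamma\big)\le a_0\big\}.
\]
Fix $\alpha<1/3$, and let $\hat t_n$ be the supremum of all $t\ge0$ for which some $S_{t,\gamma}$ is certified. Item 3) of Proposition~\ref{prop:scheme} covers all these sets at once and gives
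\[
\Prob_\theta(\hat t_n\le t^\star)\ge1-\beta\qquad\text{for every }n\text{ and every }\theta\in\Theta .
\]
The data in that example are differences of consecutive readings, so they are not independent. If the errors of the readings are uncorrelated with a common mean and covariance, the sum in \eqref{eq:mse} telescopes and the guarantee remains valid.

\subsection{Many Components}
Now consider $d$ nonnegative wear rates, with $W=I$ and Gaussian noise. At level $\alpha=0.1$, Theorem~\ref{thm:false} gives $p^*=(1-9/(d+1))_+$. This is zero for up to eight rates and $0.91$ for ninety-nine.

Moreover, the proof of item 3) of Theorem~\ref{thm:price} uses only directions in $\{0,1\}^d$, that is, the total wear of groups of components. From \eqref{eq:respect} it uses only that a group never receives a smaller bound than one of its subgroups. This requirement alone forces a worst-case error of $\sqrt d/16-1/2$ standard errors on some group.

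\section{Conclusions}\label{sec:conclusions}

Confining a belief to the feasible set never increases its Wasserstein distance to the truth, yet it limits the decisions that the belief can support. Under Gaussian noise and in the worst case over process matrices, every constraint satisfying Assumption~\ref{ass:theta} costs order $\sqrt d$ standard errors. Among polyhedra, bounded sets, and cones, false certifications can be made uniformly rare only for polyhedra and levels below $1/(\Delta+1)$. In that range, $\Delta+1$ particles suffice. Our lower bounds are worst-case statements over the parameter and the safety question. It remains open to determine $\kappa_n(\Theta,W)$ up to constants for each individual $\Theta$, $W$, and $n$, and to find the least cautious belief that attains $p^*(\alpha)$.

\appendix
\section{Proofs}

\subsection{Two Lemmas for Theorem~\ref{thm:price}}

Under Assumption~\ref{ass:gauss}, the statistic $Y=\hat\theta_n\sim\Nor(\theta,\Sigma)$ is sufficient. Since certificates may be randomized, we may assume that they depend only on $Y$ and the seed. We therefore write $\kappa(\Theta,\Sigma)$ for the price. A change of variables shows that
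\begin{equation}\label{eq:invariance}
\kappa(A\Theta+b,A\Sigma A^\top)=\kappa(\Theta,\Sigma)
\end{equation}
for every invertible $A$ and every $b$. In particular, $\kappa_n(\Theta,W)=\kappa(W\Theta,s^2I)$ with $s=\sigma/\sqrt n$.

Call a random triple $(\theta,a,Y)$ \emph{admissible} if $Y-\theta$ has law $\Nor(0,\Sigma)$ and is independent of $(\theta,a)$.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\theta_0,\theta_1,a_0,a_1,Y$ be random vectors and $\kappa>0$. Suppose that for $i=0,1$ the law of $(\theta_i,a_i,Y)$ is within total variation distance $\eta$ of the law of an admissible triple. Suppose also that the event
\begin{equation}\label{eq:gap}
\theta_0,\theta_1\in\Theta
\quad\text{and}\quad
a_1^\top\theta_1-a_0^\top\theta_0-h_\Theta(a_1-a_0)>\kappa\big(\se(a_0)+\se(a_1)\big)
\end{equation}
has probability greater than $2/3+2\eta$. Then no certificate that respects $\Theta$ is $\kappa$-accurate, and so $\kappa(\Theta,\Sigma)\ge\kappa$.
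\end{lemma}

\begin{proof}
Suppose that $q$ is such a certificate, and compute it from $Y$ and an independent seed. For each $i$, the event that $\theta_i\in\Theta$ and $|q(a_i)-a_i^\top\theta_i|>\kappa\se(a_i)$ has probability at most $1/3+\eta$. With positive probability, neither of these events occurs and \eqref{eq:gap} holds. Then \eqref{eq:respect} gives
\[
a_1^\top\theta_1-\kappa\se(a_1)\le q(a_1)\le q(a_0)+h_\Theta(a_1-a_0)\le a_0^\top\theta_0+\kappa\se(a_0)+h_\Theta(a_1-a_0),
\]
which contradicts \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Gaussian coupling]\label{lem:gauss}
There is a universal $m_0$ with the following property. Let $K$ be a closed convex subset of a Euclidean space, $F$ a subspace of dimension $m\ge m_0$, and $G$ a standard Gaussian vector in $F$. Suppose that $\lambda,s>0$ and a vector $u$ satisfy
\begin{equation}\label{eq:hyp}
\Prob(\lambda G\in K)\ge0.95,\qquad
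\Prob\big(h_K(G+u)\le sm/4\big)\ge0.9,\qquad
\lambda|u|\le s\sqrt m .
\end{equation}
Then, for $\Theta=K$ and $\Sigma=s^2I$, there are admissible triples $(\theta_0,a_0,Y)$ and $(\theta_1,a_1,Y)$ for which \eqref{eq:gap} holds with probability at least $3/4$ and with $\kappa=\lambda\sqrt m/(8s)$. In particular, $\kappa(K,s^2I)\ge\lambda\sqrt m/(8s)$.
\end{lemma}

\begin{proof}
Let $t=\lambda/\sqrt{\lambda^2+s^2}\le\lambda/s$. Take independent centered Gaussian vectors $U,V_0,V_1$ in $F$ and $Z$ in $F^\perp$, where $U$ and $Z$ are standard and $V_0,V_1$ have covariance $(1-t^2)I$. Define
\[
G_i=tU+V_i,\quad \theta_i=\lambda G_i,\quad Y=\sqrt{\lambda^2+s^2}\,U+sZ,\quad a_1=G_1+tu,\quad a_0=V_1 .
\]
Each $G_i$ is standard Gaussian in $F$. The vector
\[
P_FY-\theta_i=\frac{s^2}{\sqrt{\lambda^2+s^2}}\,U-\lambda V_i
\]
has covariance $s^2I$ on $F$ and is uncorrelated with $G_i$. So $Y-\theta_i\sim\Nor(0,s^2I)$ is independent of $\theta_i$. The direction $a_1$ is a function of $\theta_1$, and $a_0$ is independent of $(\theta_0,Y)$. Hence both triples are admissible.

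Since $a_1-a_0=t(U+u)$, the left side of the inequality in \eqref{eq:gap} equals
\[
\lambda\big(|G_1|^2+t\,u^\top G_1-V_1^\top G_0\big)-t\,h_K(U+u).
\]
The three terms in parentheses have means $m,0,0$ and variances at most $2m,m,m$. Choose $m_0$ large. By Chebyshev's inequality, with probability at least $0.95$ the expression in parentheses exceeds $3m/4$ and $|G_1|+|V_1|\le3\sqrt m$. By \eqref{eq:hyp}, with probability at least $0.8$ we have $\theta_0,\theta_1\in K$ and $t\,h_K(U+u)\le\lambda m/4$. When all of this occurs, the left side exceeds $\lambda m/2$, while $\se(a_0)+\se(a_1)\le4s\sqrt m$. This proves \eqref{eq:gap}. The last claim follows from Lemma~\ref{lem:compare}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
We prove the statements separately. Because the price is at least $1$, we may assume in items 1) and 4) that $d$ exceeds any given universal constant.

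\medskip\noindent\emph{Upper bound.} The certificate $a^\top\bar\theta_n$ respects $\Theta$ because $\bar\theta_n\in\Theta$. Moreover,
\[
|a^\top(\bar\theta_n-\theta)|\le\se(a)\,\frac{\sqrt n}{\sigma}\,|W(\bar\theta_n-\theta)| .
\]
Markov's inequality and \eqref{eq:mse} show that it is $\sqrt{3d}$-accurate.

\medskip\noindent\emph{Item 1).} Since $\Theta$ contains no line, it has a compact hyperplane section through an interior point. Move the centroid of this section to the origin and apply (G1) to the section. After a translation within $F$ and a linear change of variables on $F$, we obtain subspaces $F\subset E$ with $m=\dim F\ge cd$. The subspace $E$ meets the interior of $\Theta$, and
\[
K=P_F(\Theta\cap E)
\]
contains the unit ball of $F$ and lies in $D$ times that ball. By \eqref{eq:invariance}, it suffices to find a suitable $\Sigma$ in these coordinates.

Apply Lemma~\ref{lem:gauss} inside $F$ with $u=0$, $\lambda=1/(5\sqrt m)$, and $s=20D/\sqrt m$. Condition \eqref{eq:hyp} holds because $\Prob(|G|>5\sqrt m)\le0.04$. We obtain $\theta_i,a_i,Y\in F$ that satisfy \eqref{eq:gap} for $K$ with probability at least $3/4$ and with $\kappa=\sqrt m/(800D)$.

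We now lift these vectors to $\R^d$. For $x\in K$, let $\varphi(x)$ be the point of least norm in $\Theta\cap E$ with $P_F\varphi(x)=x$. For $x\in F\setminus K$, let $\varphi(x)=x$. Since $E$ meets the interior of $\Theta$, for each $v\in F$ there is $\nu(v)\in E^\perp$ with
\[
h_\Theta(v+\nu(v))=h_{\Theta\cap E}(v)=h_K(v)
\]
\citep[Corollary 16.4.1]{rockafellar}. We take the one of least norm. Both $\varphi$ and $\nu$ are Borel maps.

Let $H=E\cap F^\perp$. Take standard Gaussian vectors $Z_1$ in $H$ and $Z_2,Z_3$ in $E^\perp$, independent of each other and of everything else. For $s_1,s_2,M>0$, put
\begin{gather*}
\Sigma=s^2P_F+s_1^2P_H+s_2^2P_{E^\perp},\qquad \tilde\theta_i=\varphi(\theta_i),\qquad \tilde Y=Y+s_1Z_1+s_2Z_2,\\
\tilde a_0=a_0+MZ_3,\qquad \tilde a_1=a_1+MZ_3+\nu(a_1-a_0).
\end{gather*}
Then $\tilde a_i^\top\tilde\theta_i=a_i^\top\theta_i$ and $h_\Theta(\tilde a_1-\tilde a_0)=h_K(a_1-a_0)$. So the left side of the inequality in \eqref{eq:gap} is unchanged, and $\theta_i\in K$ implies $\tilde\theta_i\in\Theta$.

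The triple $(\tilde\theta_i,\tilde a_i,\tilde Y)$ becomes admissible if we add $\tilde\theta_i-\theta_i\in H$ to $\tilde Y$ and, for $i=1$, delete the term $\nu(a_1-a_0)$. Given the original vectors, these changes are fixed shifts of $s_1Z_1$ and $MZ_3$. By dominated convergence, their effect in total variation tends to zero as $s_1,M\to\infty$, uniformly in $s_2$. Fix $s_1$ and $M$ so that it is at most $\eta=0.01$.

As $s_2\to0$, we have $\se(\tilde a_i)\to s|a_i|$ almost surely, because $\tilde a_i$ has no component in $H$. The inequality in \eqref{eq:gap} is strict, so for small $s_2$ the lifted event has probability at least $0.7>2/3+2\eta$. Lemma~\ref{lem:compare} gives $\kappa(\Theta,\Sigma)\ge\sqrt m/(800D)\ge c\sqrt d$.

Every positive definite $\Sigma$ arises from the process matrix $W=\sigma n^{-1/2}\Sigma^{-1/2}$. If $\Theta$ is a cone, \eqref{eq:invariance} shows that rescaling $\Sigma$ does not change the price.

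\medskip\noindent\emph{Item 2).} Write $\Lambda=\Lambda(\Theta)$. The quantities $\ell$ and $w$ are invariant under rotations. By polar decomposition, there are a translate $K$ of $W\Theta$ with $0$ in its interior and a positive definite $T$ such that $L=TK$ satisfies $\ell(L)w(L)\le2\Lambda d$.

We first bound the condition number of $T$. For $x\in L$, we have $h_L(G)\ge(x^\top G)_+$, so $L\subset B(0,\sqrt{2\pi}\,w(L))$. The same bound for the polar body shows that $L$ contains the centered ball of radius $1/(\sqrt{2\pi}\,\ell(L))$. Hence $\|T\|\le\sqrt{2\pi}\,w(L)/r$ and $\|T^{-1}\|\le\sqrt{2\pi}\,\ell(L)R$. Since $\Lambda\le d$, the condition number is at most $4\pi d^2R/r$. By the pigeonhole principle, some interval $[\tau,2\tau]$ contains
\begin{equation}\label{eq:m}
m\ge cd/\log(2dR/r)
\end{equation}
eigenvalues of $T$. If $m<\max\{m_0,6400\}$, then \eqref{eq:m} and $\Lambda\ge1/2$ make the right side of \eqref{eq:everyW} at most $1$ for small $c$, and there is nothing to prove.

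Otherwise, let $F$ be the span of the corresponding eigenvectors and $G_F$ a standard Gaussian vector in $F$. Put $\ell_F=\E\|G_F\|_K$ and $w_F=\E h_K(G_F)$. The expectation of a convex function of a centered Gaussian vector increases with its covariance. Since $P_F\preceq4\tau^2T^{-2}$ and $\tau^2P_F\preceq T^2$,
\[
\ell_F\le2\tau\,\E\|T^{-1}G\|_K=2\tau\ell(L),\qquad w_F\le\tau^{-1}\E h_K(TG)=\tau^{-1}w(L).
\]
Thus $\ell_Fw_F\le4\Lambda d$. Let $u=0$, $\lambda=1/(20\ell_F)$, and $s_*=40w_F/m$. Markov's inequality gives \eqref{eq:hyp} for all $s\ge s_*$. For $s\in[s_*,2s_*]$, Lemma~\ref{lem:gauss} yields
\[
\kappa(K,s^2I)\ge\frac{c\,m^{3/2}}{\ell_Fw_F}\ge\frac{c\,m^{3/2}}{\Lambda d},
\]
and \eqref{eq:m} turns this into \eqref{eq:everyW}. This range of $s$ corresponds to $n\in[n_*,4n_*]$ with $n_*=\sigma^2/(4s_*^2)$. Finally, $w_F\le R\sqrt m$ gives $s_*\le40R/\sqrt m\le\sigma/2$, so $n_*\ge1$.

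\medskip\noindent\emph{Item 3).} By \eqref{eq:invariance}, we may assume that $\Sigma=I$ and $[0,2]^d\subset\Theta\subset\R^d_{\ge0}$. We may also assume that $\kappa=\sqrt d/16-1/2$ is positive. We construct one coordinate and then take $d$ independent copies.

Let $\xi$ take the values $0,1,2$ with probabilities proportional to $36,12,e$, and let $Y$ be $\xi$ plus independent standard Gaussian noise. With $\phi$ the standard Gaussian density,
\[
36\,\phi(y)-12\,\phi(y-1)+e\,\phi(y-2)=\phi(y)\big(6-e^{y-1/2}\big)^2\ge0 .
\]
Hence $\Prob(\xi=1\mid Y)\le1/2$. Given $Y$, we can therefore couple two draws $\theta_0,\theta_1$ from the posterior of $\xi$ so that they are never both equal to $1$. Set
\[
a_1=\mathbf 1\{\theta_1=1\},\qquad a_0=\mathbf 1\{\theta_0\ne1\}.
\]
Both triples are admissible, and $a_1\le a_0$. The variable $a_1\theta_1-a_0\theta_0=\mathbf 1\{\theta_1=1\}-2\cdot\mathbf 1\{\theta_0=2\}$ has
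\[
\text{mean }\ \frac{12-2e}{48+e}>\frac18,
\qquad
\text{second moment at most }\ \frac{12+4e}{48+e}<\frac12 .
\]
For the $d$ copies, $a_1\le a_0$ coordinatewise gives $h_\Theta(a_1-a_0)\le0$. By Cantelli's inequality, $a_1^\top\theta_1-a_0^\top\theta_0>d/8-\sqrt d=2\kappa\sqrt d$ with probability greater than $2/3$. Since $\se(a_0)+\se(a_1)\le2\sqrt d$, Lemma~\ref{lem:compare} applies with $\eta=0$.

\medskip\noindent\emph{Item 4).} Both cones $\mathcal C$ are self-dual. Each has a vector $b$ with $\sqrt d\le|b|\le C\sqrt d$ and $\Prob(b+G\in\mathcal C)\ge0.95$. For the second-order cone, take $C\sqrt d$ times the unit vector on its axis. For $p\times p$ matrices, where $d=p(p+1)/2$, take $C\sqrt p$ times the identity and use $\E\|G\|\le C\sqrt p$.

Apply Lemma~\ref{lem:gauss} with $F=\R^d$, $\lambda=sd/(8|b|^2)$, $K=\mathcal C-\lambda b$, and $u=-b$. The first and third conditions in \eqref{eq:hyp} are immediate. With probability at least $0.9$, we have $b-G\in\mathcal C$ and $-b^\top G\le|b|^2$. In that case self-duality gives $h_{\mathcal C}(G-b)=0$, so
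\[
h_K(G-b)=\lambda\,b^\top(b-G)\le2\lambda|b|^2=sd/4 .
\]
Thus the price is at least $d^{3/2}/(64|b|^2)\ge c\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:false}}

\begin{proof}
\emph{Lower bound.} There is a point $v\in\Theta$ with the following property. For every $\varepsilon>0$ and every finite $m\le\Delta+1$, there are disjoint sets $A_1,\dots,A_m\subset\Theta$ that meet $B(v,\varepsilon)$. Each of them is either a single exposed point, or an exposed edge with endpoint $v$ from which $v$ has been removed. Indeed:
\begin{itemize}
\item For a polyhedron, take a vertex of degree $\Delta$ and its edges.
\item A convex body that is not a polytope has infinitely many exposed points, by Straszewicz's theorem \citep[Theorem 18.6]{rockafellar}. Take an accumulation point of them as $v$.
\item For a nonpolyhedral cone, the same theorem applied to a compact base gives infinitely many exposed rays. Take the apex as $v$.
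\end{itemize}
Each set $S_i=\Theta\setminus A_i$ is convex. This is clear for an exposed point. For an edge, suppose that a strict convex combination of $x,x'\in S_i$ lies in $A_i$. Since the edge is a face, it contains $x$ and $x'$. So $x=x'=v$, which is impossible.

A belief supported on $\Theta$ certifies $S_i$ unless $\mu_n(A_i)>\alpha$. The sets $A_i$ are disjoint, so this exception occurs for at most $N_\alpha$ indices. Consequently, for some $i$,
\[
\Prob_v\big(\mu_n(S_i)\ge1-\alpha\big)\ge1-N_\alpha/m .
\]
Choose $\theta\in A_i\cap B(v,\varepsilon)$, so that $\theta\notin S_i$. Translation is continuous in $L^1$. By Assumption~\ref{ass:density}, the total variation distance between $\Prob_\theta$ and $\Prob_v$ on the first $n$ measurements therefore tends to zero with $\varepsilon$. Thus $p_n(\alpha)\ge1-N_\alpha/m$. Take $m=\Delta+1$, or let $m\to\infty$ if $\Delta=\infty$.

\medskip\noindent\emph{Half-spaces.} If $1/\alpha$ is not an integer, at most $N_\alpha$ of the sets $A_i$ have mass at least $\alpha$. So the argument above applies to the event $\{\mu_n(A_i)<\alpha\}$.

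Fix $\theta\in A_i$. Let $u$ expose the corresponding face, so that $u^\top(x-\theta)\le0$ on $\Theta$ with equality exactly on that face. Let $f$ be the direction of the edge pointing away from $v$, or $f=0$ for an exposed point. The closed half-spaces
\[
S^{(j)}=\{x:(ju+f)^\top(x-\theta)\le-1/j\}
\]
miss $\theta$, and each point of $S_i$ lies in $S^{(j)}$ for all large $j$. Two applications of Fatou's lemma give
\[
\liminf_{j\to\infty}\Prob_\theta\big(\mu_n(S^{(j)})\ge1-\alpha\big)\ge\Prob_\theta\big(\mu_n(A_i)<\alpha\big).
\]

\medskip\noindent\emph{Upper bound.} If $\Delta=\infty$, there is nothing to prove. Otherwise, Proposition~\ref{prop:scheme} gives $\limsup_np_n(\alpha)\le p^*(\alpha)+\beta$ for every $\beta\in(0,1)$. Finally, $p^*(\alpha)=0$ if and only if $N_\alpha\ge\Delta+1$, that is, $\alpha<1/(\Delta+1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hull}}

\begin{proof}
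Write $\Theta=\{x:g_i(x)\ge0,\ i=1,\dots,p\}$, where the $g_i$ are affine with unit gradients. For an index set $I$, let $T_I=\{y:\nabla g_i^\top y\ge0\text{ for all }i\in I\}$.

\medskip\noindent\emph{Step 1: tangent cones.} Suppose that $I$ is the set of active constraints at some point $x_I\in\Theta$. The face on which these constraints are active contains a vertex $v$, because $\Theta$ contains no line. The tangent cone $T_v$ at $v$ is generated by edge directions $f_1,\dots,f_\Delta$, with repetitions if needed.

For $i\in I$, we have $\nabla g_i^\top(x_I-v)=0$. For every other constraint active at $v$, we have $\nabla g_i^\top(x_I-v)>0$. So, for large $\lambda$,
\[
T_I\cap B(0,1)\subset T_v-\lambda(x_I-v)\subset T_I .
\]
For large $M$, the polytope $Q_I=\conv\{0,Mf_1,\dots,Mf_\Delta\}-\lambda(x_I-v)$ then contains $T_I\cap B(0,1)$. There are finitely many sets $I$, so a single $C_0\ge1$ satisfies
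\[
T_I\cap B(0,1)\subset Q_I\subset T_I\cap B(0,C_0)\qquad\text{for all of them.}
\]

\medskip\noindent\emph{Step 2: nearby faces.} There are $C_1\ge1$ and $\varrho_0>0$ with the following property. If $x\in\Theta$ and $g_i(x)\le\varrho\le\varrho_0$ for all $i$ in an index set $I$, then the face $\{z\in\Theta:g_i(z)=0,\ i\in I\}$ is nonempty and lies within distance $C_1\varrho$ of $x$. Indeed, if this face is empty, the linear program $\min_\Theta\sum_{i\in I}g_i$ has a positive value, which a small $\varrho_0$ excludes. The distance bound is the error bound of \citet{hoffman}: the distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints.

\medskip\noindent\emph{Step 3: choice of scale.} Put $A=C_1+(C_1+1)C_0$, $r_\Theta=\varrho_0A^{-p}$, and $C_\Theta=A^{p+1}$. Let $x\in\Theta$ and $r\le r_\Theta$. One of the $p+1$ intervals $(rA^j,rA^{j+1}]$, $j=0,\dots,p$, contains none of the numbers $g_i(x)$. Take the first such $j$, and let $\varrho=rA^j$ and $I=\{i:g_i(x)\le\varrho\}$. Let $z$ be the point of the corresponding face that is nearest to $x$, so that $|z-x|\le C_1\varrho$. For $i\notin I$,
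\[
g_i(z)>(A-C_1)\varrho=(C_1+1)C_0\varrho .
\]
Thus $I$ is the active set at $z$, and $Q=z+(C_1+1)\varrho\,Q_I$ satisfies all constraints of $\Theta$. Moreover, $Q\subset B(x,A\varrho)\subset B(x,C_\Theta r)$. If $y\in\Theta\cap B(x,r)$, then $y-z\in T_I$ and $|y-z|\le(C_1+1)\varrho$, so $y\in Q$. The $\Delta+1$ points that generate $Q$ are Borel functions of $x$ and have the required properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scheme}}

\begin{proof}
By \eqref{eq:mse}, $\E_\theta|\bar\theta_n-\theta|^2\le\beta r_n^2$. Item 1) follows from $W_2(\mu_n,\delta_\theta)\le|\bar\theta_n-\theta|+C_\Theta r_n$ and Minkowski's inequality.

By Markov's inequality, $|\bar\theta_n-\theta|\le r_n$ with probability at least $1-\beta$. On this event, $\theta\in\conv\{z_0,\dots,z_\Delta\}$. Hence every convex set $S$ that misses $\theta$ also misses some $z_j$. If $j\in J$, then
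\[
\mu_n(S)\le1-1/|J|<1-\alpha,
\]
and $S$ is not certified. Given the data, $j\notin J$ has probability $1-|J|/(\Delta+1)=p^*(\alpha)$. This proves item 2). If $\alpha<1/(\Delta+1)$, then $J$ contains every index, which proves item 3).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

\begin{proof}
Fix $a\ne0$, and let $S_t=\{x:a^\top x<t\}$ and $H_t=\{x:a^\top x=t\}$. The laws of the first $n$ measurements are mutually absolutely continuous for $\theta\in\R^d$. So for all but countably many $t$, we have $\mu_n(H_t)=0$ almost surely under each of them. Consider such a $t$ for which $H_t$ meets the interior of $\Theta$.

For $\theta\in H_t\cap\Theta$, apply the hypothesis to $S_t$ at level $\alpha$ and to the opposite open half-space at level $1-\alpha$. This gives
\[
\Prob_\theta(\mu_n(S_t)\ge1-\alpha)\le\alpha,
\qquad
\Prob_\theta(\mu_n(S_t)\le1-\alpha)\le1-\alpha .
\]
Hence $\Prob_\theta(\mu_n(S_t)\ge1-\alpha)=\alpha$ on a relatively open subset of $H_t$. This probability is a real analytic function of $\theta\in\R^d$, so it equals $\alpha$ on all of $H_t$.

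Now let $\theta\in S_t$, and let $\theta'$ be the point where the line $\theta+\R\Sigma a$ meets $H_t$. Certifying $S_t$ is a test of $\theta'$ against $\theta$ of size $\alpha$. By the Neyman--Pearson lemma, the most powerful such test rejects when $a^\top\hat\theta_n\le t-\Phi^{-1}(1-\alpha)\se(a)$, where $\Phi$ is the standard Gaussian distribution function. This is exactly the event $\mu_n^{\rm LS}(S_t)\ge1-\alpha$, so the claim holds for this $t$.

For the remaining values of $t$, let $t'\downarrow t$ through values already treated. The claim follows from $S_t\subset S_{t'}$ and the continuity in $t'$ of $\Prob_\theta(\mu_n^{\rm LS}(S_{t'})\ge1-\alpha)$.
\end{proof}

\end{document}
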